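# Noise Is Exponentially More Costly in Games than in Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many sample gradients are needed to solve a smooth finite-sum problem on which the batch method is known to converge. Suppose that $T$ steps of batch extragradient halve the distance to the solution from every starting point, with no convexity or monotonicity assumed. For minimization, we prove that SGD then needs only $\mathrm{poly}(T)$ gradients, whatever the number $n$ of samples. For zero-sum games, we prove that every randomized algorithm needs $\Omega(\min\{nT,e^{cT}\})$ gradients in the worst case, which is tight up to the constant in the exponent. The full batch is therefore optimal until the dataset is exponentially large, and variance reduction cannot improve on it. The hard games have a unique, well-conditioned equilibrium shared by all samples, and their relative noise can be exponentially small.

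## 1 Introduction

Large batches markedly improve the training of generative adversarial networks (Brock et al., 2019), while their effect on the final quality of supervised models is small (Shallue et al., 2018). Chavdarova et al. (2019) proposed that gradient noise is more harmful with two players than with one. They gave a game on which batch extragradient converges and its stochastic version diverges, and they introduced a variance-reduced method, SVRE, as a remedy. They left the underlying difference between games and minimization unexplained, and their analysis does not cover nonconvex games.

Their counterexample defeats one algorithm. Other stochastic methods solve monotone games at polynomial cost (Mishchenko et al., 2020; Alacaoglu and Malitsky, 2022). General nonconvex games are exponentially hard even with exact gradients (Bernasconi et al., 2026). Neither fact answers the question behind the counterexample: *if the batch method solves a problem quickly, can some stochastic method solve it at polynomial cost?*

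We show that the answer is yes for minimization and no for games. Our contributions are the following (see Table 1).

(i) We construct zero-sum games on which batch extragradient converges linearly from every point, yet every algorithm needs $\Omega(\min\{nT,e^{cT}\})$ sample gradients (§2.2).

(ii) We prove that in minimization, convergence of the batch method forces an error bound, and hence polynomial complexity for SGD (§3.1).

(iii) We determine the complexity for games: it is $\Theta(nT)$ up to exponentially large $n$, and $e^{\Theta(T)}$ beyond (§3.2).

| Problem class | Sample gradients | Reference |
|---|---|---|
| $1/T$-strongly monotone, $1$-cocoercive samples | $O(n+T)$ | Chavdarova et al. (2019) |
| $1/T$-strongly monotone | $\tilde O(n+\sqrt n\,T)$ | Palaniappan and Bach (2016) |
| Minimization, batch method converges | $O(\min\{nT,\ T^{11}\log T\})$ | §3.1 |
| **Games, batch method converges, $n\le e^{cT/2}$** | $\Theta(nT)$ | §3.2 |
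| **Games, batch method converges, $n\ge e^{cT/2}$** | $e^{\Theta(T)}$ | §3.2 |

*Table 1: Cost of halving the distance to the solution, for $1$-Lipschitz sample operators. The last three rows refer to Definition 1.*

## 2 Finite-Sum Games and the Cost of Noise

### 2.1 Formulation

We consider the unconstrained problem
$$\min_\theta\max_\varphi\ \mathcal L(\theta,\varphi),\qquad \mathcal L=\frac1n\sum_{i=1}^n\mathcal L_i .\tag{1}$$
Write $\omega=(\theta,\varphi)$, $F_i=(\nabla_\theta\mathcal L_i,-\nabla_\varphi\mathcal L_i)$ and $F=\frac1n\sum_iF_i$. *Minimization* is the case in which $\varphi$ is absent. Norms are Euclidean or operator norms unless indicated.

One step of the batch method is
$$G(\omega)=\omega-\eta F\big(\omega-\gamma F(\omega)\big).\tag{2}$$
This is extragradient (Korpelevich, 1976) for $\gamma=\eta$, and gradient descent-ascent for $\gamma=0$. In the main text $\eta=1/4$, and every result holds for both methods.

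**Definition 1.** The class $\mathcal C(n,T)$ consists of the problems (1), in any finite dimension, such that:

- **(A1)** each $F_i$ and its Jacobian are $1$-Lipschitz;
- **(A2)** there is a point $\omega^*$ with $\|\omega^*\|\le\sqrt T$ and $F_i(\omega^*)=0$ for all $i$;
- **(A3)** $\|G^T(\omega)-\omega^*\|\le\frac12\|\omega-\omega^*\|$ for every $\omega$.

Condition (A3) says that the batch method works. Under (A2) the noise vanishes at the solution, as it does in the example of Chavdarova et al. (2019). This makes the lower bound stronger. Our theorem for minimization does not need it.

An algorithm makes adaptive *queries* $(i,\omega)$ and receives $F_i(\omega)$. It may use randomness and unlimited memory and computation. This covers mini-batching, reshuffling, adaptive step sizes, averaging and variance reduction. The lower bound also holds if a query returns the value and all derivatives of $\mathcal L_i$ at $\omega$.

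### 2.2 Noise defeats every algorithm

**Theorem 1 (Exponential cost of noise).** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $T\ge C$, the class $\mathcal C(n,T)$ contains a finite family of $C^\infty$ games with $\theta\in\mathbb R$, $\varphi\in\mathbb R^d$ and $d\le T$, having the following properties.*

*(a) The point $\omega^*$ is the unique solution of (1), and $\|F(\omega)\|\ge\frac cT\|\omega-\omega^*\|$ everywhere. Near $\omega^*$, all the $\mathcal L_i$ equal the same strongly convex-concave quadratic, of condition number $101$.*

*(b) For all $\omega$ and $t$,*
$$\|G^t(\omega)-\omega^*\|\le C\sqrt T\,2^{-t/T}\|\omega-\omega^*\|.$$

*(c) For all $\omega$,*
$$\frac1n\sum_i\|F_i(\omega)-F(\omega)\|^2\le\frac{C}{\min\{n,e^{cT}\}}\,\|F(\omega)\|^2 .$$

*(d) Run any randomized algorithm making at most $c\min\{nT,e^{cT}\}$ queries on a uniformly random game of the family. With probability at least $9/10$, its output $\hat\omega$ satisfies both*
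$$\|\hat\omega-\omega^*\|>\tfrac12\|\omega^*\|\qquad\text{and}\qquad\|F(\hat\omega)\|\ge0.9\,\|F(0)\|.$$

*Proof sketch.* The complete proof is in §A and §B.1. The equilibrium encodes a hidden vector $s\in\{\pm1\}^d$, with $d=\Theta(T)$. While $\varphi$ is far from $s$, the scalar player $\theta$ drifts to the right and acts as a clock. It takes the landscape of $\varphi$ through three stages.

1. *Reset.* The landscape erases the initial condition.
2. *Hints.* The origin becomes unstable. During a short window reserved for each $j$, coordinate $j$ receives a small push of sign $s_j$.
3. *Growth.* The instability amplifies these pushes until $\varphi$ is close to $s$.

Near $s$, a well captures $\varphi$ and reverses the drift of $\theta$, which returns to the equilibrium. We repeat this pattern at geometrically growing scales, so that it works from every starting point.

Each push is carried by a single unknown sample when $n\le e^{cT}$. The windows are disjoint, so a query tests one sample for one coordinate. Learning half of the signs thus costs $\Omega(nd)$ queries. Without them, a query hits the well with probability $e^{-\Omega(d)}$. ∎

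For $n\ge e^{cT}$, a random sample gives an unbiased gradient estimate with relative variance at most $Ce^{-cT}$. Exponentially many such estimates are still needed to do what $2T$ exact gradients do. By (a) and (b), this is not caused by spurious stationary points, by poor conditioning at the equilibrium, or by exponentially large excursions of the batch method.

## 3 Overcoming Noise in Minimization and in Games

### 3.1 Minimization: polynomially many samples suffice

In Theorem 1 the adversary of $\varphi$ controls one coordinate. We now show that the phenomenon disappears when there is no adversary.

**Lemma 1 (Batch convergence implies an error bound).** *Consider a minimization problem satisfying (A1), and (A3) for some point $\omega^*$. For any $\omega$, let $D=\|\omega-\omega^*\|$. Then*
$$\frac{D^2}{2T}\le\mathcal L(\omega)-\mathcal L(\omega^*)\le\frac{D^2}2
\qquad\text{and}\qquad
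\|F(\omega)\|\ge\min\Big\{\frac{D}{6T},\frac1{4T^2}\Big\}.$$

The trajectory that starts at a point of small gradient may leave it quickly. However, the Hessian is symmetric, and this lets us construct a *nearby* trajectory that stays close for $T$ steps. By (A3), such a trajectory can exist only near $\omega^*$.

**Theorem 2 (Polynomial cost of noise).** *In the setting of Lemma 1, let $\sigma^2=\frac1n\sum_i\|F_i(\omega^*)\|^2$, let $R^2\ge\max\{1,\|\omega^*\|^2+\sigma^2\}$, and let $0<\epsilon\le1$. Run single-sample SGD from the origin, with a suitable constant step size depending only on $T,R,\epsilon$. After*
$$Q=O\big(T^9R^4\epsilon^{-2}\log(2T/\epsilon)\big)$$
*steps, $\|\omega_Q-\omega^*\|^2\le\epsilon^2(\|\omega^*\|^2+\sigma^2)$ with probability at least $4/5$.*

The bound depends on neither $n$ nor the dimension. Both results are proved in §B.2.

### 3.2 Games: the full batch is optimal

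Let $Q_{\rm game}(n,T)$ be the least number of queries with which some algorithm achieves $\|\hat\omega-\omega^*\|\le\frac12\|\omega^*\|$, with probability at least $2/3$, on every problem in $\mathcal C(n,T)$. Define $Q_{\min}(n,T)$ in the same way for the minimization problems in this class.

**Theorem 3 (Separation).** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $T\ge C$,*
$$c\min\{nT,e^{cT}\}\le Q_{\rm game}(n,T)\le\min\{2nT,e^{CT}\},
\qquad Q_{\min}(n,T)\le CT^{11}\log T .$$

The proof is in §B.3. In particular, for $n\le e^{cT/2}$, no algorithm improves on batch extragradient over this class by more than a constant factor.

## 4 Related Work

Chavdarova et al. (2019) is the closest work. Later papers repair stochastic extragradient by reusing samples (Mishchenko et al., 2020) or by separating its two step sizes (Hsieh et al., 2020). Yoon and Loizou (2026) give further divergence examples. These negative results concern specified update rules, whereas Theorem 1 concerns all algorithms.

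For monotone finite sums, variance reduction saves up to a factor $\sqrt n$ (Palaniappan and Bach, 2016; Alacaoglu and Malitsky, 2022), with matching lower bounds for linear-span methods (Han et al., 2024; Zhou, 2026). The lower bounds for stochastic nonconvex minimization (Arjevani et al., 2023) and for stochastic nonconvex-concave games (Wu et al., 2026; Zhang et al., 2026) are polynomial.

Exponential lower bounds for constrained min-max problems are due to Daskalakis et al. (2021) and, for product domains, to Bernasconi et al. (2026). They hold with exact gradients, so they do not isolate the effect of noise. To our knowledge, Theorem 1 is the first superpolynomial separation between exact and stochastic gradients for finding stationary points of smooth games.

Stochastic approximation transfers asymptotic properties of deterministic game dynamics to noisy algorithms (Heusel et al., 2017; Hsieh et al., 2021). Theorem 1 shows that no general transfer of this kind has polynomial cost. For minimization, Alimisis (2024) derives a weak form of strong convexity from contraction at *every* step. Lemma 1 needs contraction only after $T$ steps.

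We use several existing ideas. Comparing the oracle with one that omits a hidden region, and placing information in rare samples, are standard in lower bounds (Woodworth and Srebro, 2016; Arjevani et al., 2023). Abbe et al. (2021) show, in learning theory, that very precise gradients can be much more powerful than approximate ones. The forward-backward sum in Lemma 1 is the Lyapunov–Perron device of shadowing theory (Pilyugin, 1999). The passage from an error bound to a rate for SGD follows Karimi et al. (2016).

## 5 Discussion

The thesis that noise hurts games more than minimization holds in a form that does not depend on the algorithm. Under identical assumptions, noise has polynomial cost in minimization and exponential cost in games. Consequently, a guarantee that variance reduction helps in nonconvex games must use more than smoothness, local strong monotonicity and global linear convergence of the batch method.

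The lower bound is a worst-case statement about designed games on an unbounded domain. It does not assert that a particular GAN behaves this way. We have not optimized the exponent $11$. We also leave open whether the separation holds on compact domains, and whether the prefactor $\sqrt T$ in Theorem 1(b) can be made constant.

## A Definitions and Lemmas

We fix absolute constants in this order: a large $K\ge100$; a small $\eta_0$ and a large $J$; a large $C_0$; and a large $d_0$. Throughout, $d\ge d_0$ and $P=Kd$.

In this appendix, $C\ge1$ denotes a constant that may change from line to line. It may depend on $K$, but not on $J$, $d$, $n$ or the step sizes. Numbered constants $C_0,C_1,\dots$ may also depend on $J$.

### A.1 The hard games

All the functions below are $C^\infty$.

**Scale and clock.** Fix a convex function $r$ with $r(x)=1$ for $x\le\frac12$ and $r(x)=x$ for $x\ge\frac32$. Then $0\le r'\le1$ and $\max\{1,x\}\le r(x)\le1+\max\{x,0\}$. Set
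$$\rho(\theta)=r(\theta/P),\qquad\tau(\theta)=\int_0^{\theta/P}\frac{dx}{r(x)} .$$
Thus $0\le\rho'\le1/P$, $\tau'=1/(P\rho)$ and $\theta\le P\rho$.

**Drifts.** Let $\kappa(\theta)=1+\theta-r(\theta)$. This function is nondecreasing, equals $\theta$ for $\theta\le\frac12$, and equals $1$ for $\theta\ge\frac32$. Define
$$h_0'(\theta)=-r(-\theta)\rho(\theta),\qquad h_1'(\theta)=\kappa(\theta)\rho(\theta),\qquad h_0(-2)=h_1(-2)=0,$$
and $H=h_1-h_0$. For $\theta\le-\frac32$ we have $h_0'=h_1'=\theta$ and $H=0$. Everywhere,
$$0\le H'\le2\rho,\qquad0\le H\le4P\rho^2 .\tag{3}$$

**Profiles.** Fix functions with the following properties.

- $U$ is even and $U(0)=0$. On $[0,\infty)$, $0\le U'\le1$. Moreover $U'(x)\ge\min\{2x,1\}$ on $[0,9]$, and $U'=0$ on $[10,\infty)$.
- $\psi$ is odd and $0\le\psi'\le1$. Moreover $\psi'=1$ on $[-9,9]$, and $\psi'=0$ outside $[-10,10]$.
- $B$ is nonincreasing, with $B'=-50$ on $(-\infty,0.16]$ and $B=0$ on $[0.25,\infty)$.
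- $\chi$ is nonincreasing, with $\chi=1$ on $(-\infty,0.01]$ and $\chi=0$ on $[0.04,\infty)$.
- $\beta_0:\mathbb R\to[0,1]$ is supported in $[\frac14,\frac{15}4]$ and equals $1$ on $[\frac34,\frac{13}4]$.
- $\beta_1:\mathbb R\to[0,1]$ is supported in $[\frac18,\frac78]$ and equals $1$ on $[\frac14,\frac34]$.

**Windows.** For $0\le\tau\le J+4$ and $1\le j\le d$, let
$$w(\tau)=\beta_0(\tau-J),\qquad w_j(\tau)=\beta_1\big(d(\tau-J-1)-j+1\big).$$
Extend these with period $J+4$ to $\tau\ge0$, and by zero to $\tau<0$. The supports of the $w_j$ are pairwise disjoint.

**Hidden data.** Let $N=\min\{n,\lceil e^{d/8}\rceil\}$. Split the samples into $N$ fixed groups whose sizes differ by at most one. A game is indexed by $s\in\{\pm1\}^d$ and $\pi\in\{1,\dots,N\}^d$. Put $\xi_{ij}=s_j$ if sample $i$ is in group $\pi_j$, and $\xi_{ij}=0$ otherwise. Then
$$\frac1n\sum_i\xi_{ij}=s_j\delta_j,\qquad e^{-d}\le\frac1{2N}\le\delta_j\le\min\Big\{1,\frac2N\Big\}.$$

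**Losses.** With $z=\varphi/\rho(\theta)$ and $q=\|z-s\|/\sqrt d$, define
$$
\begin{aligned}
\mathcal L_i(\theta,\varphi)&=h_0(\theta)-\tfrac12\|\varphi\|^2+W_i+H(\theta)\chi(q^2),\\
W_i&=\rho^2\Big[w(\tau)\sum_jU(z_j)+\sum_j\xi_{ij}w_j(\tau)\psi(z_j)+d\,B(q^2)\Big].
\end{aligned}\tag{4}
$$
We call the terms containing $\xi_{ij}$ the *hints*. Let $\varphi^*=\frac{100}{101}s$ and $\omega^*=(0,\varphi^*)$. The losses are rescaled to satisfy (A1) in §B.1.

### A.2 Smoothness and geometry

**Lemma 2.** *All second and third derivatives of $\mathcal L_i$ have norm at most $C$. Moreover:*

*(i) $\partial_\theta\mathcal L=\theta$ for $\theta\le-\frac32$, and $|\partial_\theta\mathcal L|\le C\rho$ for $\theta\ge-3$;*

*(ii) if $q\ge0.2$, then $|\partial_\theta\mathcal L-h_0'|\le\rho/10$;*

*(iii) if $q\le0.1$, then $|\partial_\theta\mathcal L-h_1'|\le\rho/10$, and $\partial_\theta\mathcal L=h_1'$ when also $\theta\le P/2$.*

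*Proof.* For a function $\Gamma(\tau,z)$ and an integer $m$,
$$\partial_\theta(\rho^m\Gamma)=\frac{\rho^{m-1}}P\Big[\partial_\tau\Gamma+r'(\theta/P)\,(m\Gamma-z\cdot\nabla_z\Gamma)\Big],\qquad\nabla_\varphi(\rho^m\Gamma)=\rho^{m-1}\nabla_z\Gamma .$$
As a function of $\tau$, the coefficient $r'(\theta/P)$ is fixed and has bounded derivatives. Hence, for $a+b\le3$,
$$\|\partial_\theta^a\nabla_\varphi^b(\rho^m\Gamma)\|\le O(1)\,P^{-a}\rho^{m-a-b}\max_{k+l\le a}\|\nabla_z^b\partial_\tau^k(z\cdot\nabla_z)^l\Gamma\| .$$
In this proof, $O(\cdot)$ hides constants independent of $K$ and $J$ as well. We bound the maximum for each kind of term.

- For $w\sum_jU(z_j)$, it is $O(d)$ if $b\le1$. It is $O(1)$ if $b\ge2$, since the tensor is then diagonal with bounded entries.
- For the hints it is $O(d^a)$, since at most one window is active.
- For $B(q^2)$ and $\chi(q^2)$ it is $O(d^{-b/2})$. Indeed, as functions of $z/\sqrt d$, they are supported in the ball of radius $3/2$ and have derivatives bounded independently of $d$.

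It follows that
$$\|\partial_\theta^a\nabla_\varphi^bW_i\|=O(K^{-a}\rho^{2-a-b})\quad\text{if }a\ge1\text{ or }b\ge2,$$
$$\|\partial_\theta^a\nabla_\varphi^b\chi(q^2)\|=O\big((P\rho)^{-a}(\rho\sqrt d)^{-b}\big).$$
The second and third derivatives of $h_0$ and $h_1$ are bounded, because $\rho=1$ wherever $r(-\theta)\ne1$ or $\kappa(\theta)\ne1$. With (3) and the product rule, this proves the first claim.

Now fix $K$ so large that $|\partial_\theta W_i|\le\rho/10$. Statements (i)–(iii) follow from
$$\partial_\theta\mathcal L_i=h_0'+H'\chi(q^2)+H\,\partial_\theta[\chi(q^2)]+\partial_\theta W_i .$$
The third term is $O(\rho)$ and vanishes unless $0.1<q<0.2$. The last two terms vanish for $\theta\le P/2$, where $\rho=1$ and all windows are zero. ∎

Put $u_j=s_jz_j$, so that $q=\|u-\mathbf 1\|/\sqrt d$. Differentiating (4) gives $s_j\partial_{\varphi_j}\mathcal L=\rho\,p_j$, where
$$p_j=-u_j+wU'(u_j)+\delta_jw_j\psi'(u_j)+\lambda(1-u_j),\qquad
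\lambda=-2B'(q^2)-\frac{2H\chi'(q^2)}{d\rho^2}.\tag{5}$$
We have $0\le\lambda\le C$. Also $\lambda=0$ if $q\ge\frac12$, and $\lambda\ge100$ if $q\le0.4$. Equivalently,
$$p=-(1+\lambda)(u-\mathbf 1)+\zeta,\qquad\zeta_j=-1+wU'(u_j)+\delta_jw_j\psi'(u_j)\in[-2,1].\tag{6}$$

**Lemma 3.** *Let $Z=\{\theta\le\frac12,\ q\le0.1\}$. On $Z$, every $\mathcal L_i$ equals*
$$\mathcal L(\omega^*)+\tfrac12\theta^2-\tfrac{101}2\|\varphi-\varphi^*\|^2 .$$
*The point $\omega^*$ is the unique solution of (1). Everywhere,*
$$\|\omega-\omega^*\|\le Cd\,\|F(\omega)\|,\qquad\frac1n\sum_i\|F_i(\omega)-F(\omega)\|^2\le\frac CN\|F(\omega)\|^2 .$$

*Proof.* On $Z$ we have $\mathcal L_i=h_1(\theta)-\frac12\|\varphi\|^2+dB(0)-50\|\varphi-s\|^2$. This is the stated quadratic, and both inequalities hold there.

Outside $Z$ we have $\|F\|\ge\rho/2$, by the following three cases.

- If $q\ge0.2$, then $\partial_\theta\mathcal L\le-0.9\rho$.
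- If $0.1<q<0.2$, then (6) gives $\|\nabla_\varphi\mathcal L\|\ge8\rho\sqrt d$.
- If $q\le0.1$ and $\theta>\frac12$, then Lemma 2(iii) gives $\partial_\theta\mathcal L\ge\rho/2$.

Next, $\|\varphi-\varphi^*\|\le\rho\sqrt d\,(q+2)$. By (6), $\rho\sqrt d\,q\le\|F\|+2\rho\sqrt d$. By Lemma 2(i), $|\theta|\le P\rho+\|F\|$. Together with $\rho\le2\|F\|$, these give the first inequality.

At any point, the gradient of the hints has norm at most $C\rho$, and it is nonzero for at most a fraction $2/N$ of the samples. The variance is therefore at most $C\rho^2/N$, which gives the second inequality.

Finally, let $V(z)=-\frac12\|z\|^2+dB(q^2)$. On $\{q\le0.4\}$ its unique maximizer is $\varphi^*$, with value $d(B(0)-\frac{50}{101})>0$. Elsewhere $V\le d(B(0)-8)$. Hence $\varphi^*$ is the unique maximizer of $\mathcal L(0,\cdot)$. For $\theta\ne0$,
$$\mathcal L(\theta,\rho\varphi^*)\ge h_1(\theta)+\rho^2V(\varphi^*)>h_1(0)+V(\varphi^*)=\mathcal L(\omega^*).$$
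So $\omega^*$ is the unique solution of (1). ∎

### A.3 Convergence of the batch method

We run (2) on the game (4), with any $0<\eta\le\eta_0$ and $0\le\gamma\le\eta$. A run of $t$ steps is said to take *time* $\eta t$. A tilde marks quantities at the extrapolated point $\tilde\omega=\omega-\gamma F(\omega)$. A superscript $+$ marks quantities at the next iterate.

**Lemma 4 (One step).** *Let $|\cdot|$ denote either $\|\cdot\|/\sqrt d$ or $\|\cdot\|_\infty$ on $\mathbb R^d$, and let $E=|u-\mathbf 1|$.*

*(i) If $\theta\le-\frac74$, then $\theta^+=(1-\eta+\eta\gamma)\theta$. If $\theta\ge-2$, then $\tilde\theta$ and $\theta^+$ are within $C\eta\rho$ of $\theta$, and $\theta^+\ge-2$. In all cases, $\tilde\rho/\rho$ and $\rho^+/\rho$ are within $C\eta/P$ of $1$.*

*(ii) There are scalars $a_1,a_2,a_3$ within $\eta/100$ of $1$ such that*
$$\tilde u=a_1(u+\gamma p),\qquad u^+=a_2u+\eta a_3\tilde p .\tag{7}$$
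*Both $|\tilde u-u|$ and $|u^+-u|$ are at most $C\eta(1+E)$, and*
$$E^+\le\big(1-\eta(1+\tilde\lambda)\big)E+\eta|\tilde\zeta|+\tfrac\eta{10}(1+E).\tag{8}$$

*(iii) Along every trajectory, $E_t\le6+e^{-\eta t/2}E_0$. The set $\{q\le0.05\}$ is invariant, and it is reached from $\{q\le0.3\}$ within time $2$.*

*(iv) If $q\le0.05$ and $\theta>\frac14$, then $\theta^+\ge0$ and $\theta^++P\le(1-\frac\eta{20P})(\theta+P)$.*

*(v) The set $Z_0=\{q\le0.05,\ \theta\le\frac14\}$ is invariant. On it, each step multiplies $\theta$ and $\varphi-\varphi^*$ by factors in $[0,1-\eta/2]$.*

*Proof.* Statement (i) follows from Lemma 2(i), the bounds $\rho\le1+\max\{\theta,0\}$ and $\rho'\le1/P$, and the smallness of $\eta_0$.

For (ii), take $a_1=\rho/\tilde\rho$, $a_2=\rho/\rho^+$ and $a_3=\tilde\rho/\rho^+$. By (i), these are within $\eta/100$ of $1$ for large $d$. Since $|p|\le C(1+E)$, the bounds on the increments follow. Substituting (6) in (7) gives
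$$u^+-\mathbf 1=\big(1-\eta(1+\tilde\lambda)\big)(u-\mathbf 1)+\eta\tilde\zeta+\text{error},$$
where the error has norm at most $(\eta/100+C\eta^2)(1+E)$. This proves (8).

For (iii), inequality (8) gives $E^+\le(1-\eta(\tilde\lambda+\frac12))E+3\eta$, which proves the first claim. If $q\le0.3$, then $\tilde q\le0.4$, so $q^+\le(1-100\eta)q+3\eta$. This proves the other two.

In (iv), we have $\tilde q\le0.1$ and $\tilde\theta\ge\frac18$, so $\partial_\theta\mathcal L(\tilde\omega)\ge\tilde\rho/8$. Hence $0\le\theta^+\le\theta-\eta\rho/10$. Now use $\rho\ge(\theta+P)/(2P)$.

In (v), both $\omega$ and $\tilde\omega$ lie in $Z$. By Lemma 3, the two factors are $1-\eta(1-\gamma)$ and $1-101\eta(1-101\gamma)$. ∎

The next lemma is the central step. It covers all trajectories, including those that linger near the boundary of the well.

**Lemma 5 (Capture).** *If $\theta_0\ge-2$ and $\|u_0\|_\infty\le e^P$, then $q\le0.3$ at some step within time $5(J+4)P$.*

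*Proof.* Suppose that $q>0.3$ throughout this time. Then $\tilde q\ge0.2$, and Lemmas 2(ii) and 4(i) give
$$\frac\eta{2P}\le\tau^+-\tau\le\frac{4\eta}P,\qquad|\tilde\tau-\tau|\le\frac1{8d}.$$
So $\tau$ crosses a complete period $[k(J+4),(k+1)(J+4)]$ for some integer $k\ge0$. We measure $\tau$ from the start of this period. The time spent in any subinterval of length $l\ge1/(4d)$ lies between $lP/5$ and $3lP$.

Let $m=\max_j\max\{-u_j,0\}$.

*Step 1: reset, $0\le\tau\le J+1$.* The hints vanish at both $\omega$ and $\tilde\omega$. Freeze the scalars $a_1,a_2,a_3,w,\tilde w,\lambda,\tilde\lambda$ of a step. By (5) and (7), that step applies the same function $\Phi:\mathbb R\to\mathbb R$ to every coordinate of $u$.

If $\tau\le J$, then $w=\tilde w=0$, and
$$\Phi'=a_2-\eta a_1a_3(1+\tilde\lambda)\big(1-\gamma(1+\lambda)\big)\in[0,1-\eta/2].$$
If $J<\tau\le J+1$, then $\Phi'\in[0,1+C\eta]$. Hence, for $J/2\le\tau\le J+1$ and $J$ large,
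$$\max_ju_j-\min_ju_j\le2e^{P-JP/20+CP}\le0.1 .$$
By Lemma 4(iii), we also have $\|u-\mathbf 1\|_\infty\le7$ once $\tau\ge J/2$. From then on, $\tilde u_j$ and $u_j^+$ are within $0.05$ of $u_j$, and all three lie in $[-9,9]$.

Consider a step with $J/2\le\tau\le J+1$. If $\min_ju_j\ge0.1$, then $m^+=0$. Otherwise, all coordinates of $u$ and $\tilde u$ are at most $0.25$. In that case $q,\tilde q>\frac12$, so $\lambda=\tilde\lambda=0$ and $\Phi(0)=0$. In both cases $m^+\le m\sup\Phi'$. Thus, when $\tau$ passes $J+1$,
$$m\le8e^{CP-JP/20}.\tag{9}$$

*Step 2: hints.* For $J+1\le\tau\le J+3$ we have $w=\tilde w=1$. Note that $U'(x)-x\ge x/3$ on $[0,\frac34]$, and $U'(x)-x\ge Cx$ for $x<0$.

If $u_j\le0.6$, the last two terms of $p_j$ in (5) are nonnegative at both $\omega$ and $\tilde\omega$. By (7), we then have $\tilde u_j\ge0.99u_j$ if $u_j\ge0$, and $\tilde u_j\ge2u_j$ if $u_j<0$. Using (7) again,
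$$
u_j^+\ge
\begin{cases}
(1+C\eta)\,u_j+\frac12\eta\delta_j\tilde w_j&\text{if }u_j<0,\\
(1+\eta/4)\,u_j+\frac12\eta\delta_j\tilde w_j&\text{if }0\le u_j\le0.6,\\
0.55&\text{if }u_j>0.6.
\end{cases}\tag{10}
$$
In particular, a coordinate that reaches $0.55$ stays at least $0.55$. Also, (9) remains true on $[J+1,J+3]$ with a larger $C$. Since $C$ does not depend on $J$, we can fix $J$ so that $Cm\le e^{-d}/8$ throughout this interval, where $C$ is the constant in (10).

The middle quarter of the $j$-th window is the set where $d(\tau-J-1)-j+1\in[\frac38,\frac58]$. There $\tilde w_j=1$, and the trajectory spends time at least $K/20\ge1$ in it. Each such step with $u_j\le0.6$ raises $u_j$ by at least $\eta\delta_j/4$. Beforehand $u_j\ge-\delta_j/8$, so afterwards $u_j\ge\delta_j/8\ge e^{-d}/8$. By (10), this bound persists.

*Step 3: growth.* The interval $[J+2,J+\frac52]$ takes time at least $P/10$. Over it, the factors $1+\eta/4$ in (10) multiply to at least $e^{P/50}\ge8e^d$. So every coordinate is at least $0.55$ at its end.

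On $[J+\frac52,J+3]$, all the $\tilde u_j$ lie in $[\frac12,9]$ and the hints vanish. Hence $\tilde\zeta=0$, and (8) becomes
$$q^+\le(1-0.9\eta)\,q+0.1\eta .$$
Starting from $q\le7$, this gives $q\le\frac19+7e^{-0.09P}\le0.3$, a contradiction. ∎

**Lemma 6 (Global convergence).** *Suppose that $C_0P\le\eta T\le2C_0P$, and let $D_t=\|\omega_t-\omega^*\|$. For every starting point, $D_T\le D_0/2$, and $D_t\le C_4\sqrt d\,D_0$ for all $t\le T$.*

*Proof.* Let $C_1=5(J+4)+2$. By Lemma 4(i), there is a constant $C_2$ such that $2\rho_t\le C_2\rho_0$ whenever $\eta t\le C_1P$. Fix $C_0\ge2C_1$ with
$$C_2\,e^{-(C_0/2-C_1)/20}\le\tfrac1{16}.$$

For $t\le T$, Lemma 4(i) bounds $\rho_t/\rho_0$ by a constant, and gives
$$-\max\{2,e^{-\eta t/2}D_0\}\le\theta_t\le P\rho_t .$$
Also $\|\varphi_t-\varphi^*\|\le\rho_t\sqrt d\,(q_t+2)$ and $\rho_0\sqrt d\,q_0\le D_0+2\rho_0\sqrt d$. With Lemma 4(iii), we obtain
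$$D_t\le C_3\big(P\rho_0+e^{-\eta t/2}D_0\big)\qquad(t\le T).\tag{11}$$

*Halving.* If $D_0\ge4C_3P\rho_0$, then (11) gives $D_T\le D_0/2$ for large $d$. If $D_0\le\frac14$, then $\omega_0\in Z_0$ and Lemma 4(v) applies.

Assume now that $\frac14<D_0<4C_3P\rho_0$. Then $\|u_0\|_\infty\le4C_3P+1$ and $\theta_0\ge-4C_3P$. For large $d$, Lemma 4(i) and (iii) show that the hypotheses of Lemma 5 hold within time $P$. So there is a step $t_1$ with $\eta t_1\le C_1P$ from which on $q\le0.05$ and $\theta\ge-2$. At that step,
$$\theta_{t_1}+P\le2P\rho_{t_1}\le C_2P\rho_0 .$$
Let $t_2=\lceil T/2\rceil\ge t_1$. There are two cases.

- If $\omega_{t_2}\in Z_0$, then $D_{t_2}\le2+\sqrt d$. By Lemma 4(v), $D_T\le(2+\sqrt d)e^{-P}\le\frac18\le D_0/2$.
- Otherwise $\theta_t>\frac14$ for $t_1\le t\le t_2$. By Lemma 4(iv), $P\le\theta_{t_2}+P\le P\rho_0/16$. Thus $\rho_0\ge16$, and so $P\rho_0=\theta_0\le D_0$. Since $0\le\theta_T\le\theta_{t_2}$,
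$$D_T\le\theta_T+3\rho_T\sqrt d\le\theta_T+P\rho_T\le2(\theta_{t_2}+P)\le D_0/8 .$$

*Overshoot.* If $D_0\ge\sqrt d/100$, use (11) and $P\rho_0\le Kd+D_0$.

If $D_0<\sqrt d/100$, then $q_0\le0.05$ and $|\theta_0|\le P/4$. By Lemma 4(iii)–(v), $q$ stays at most $0.05$ and $|\theta|$ never increases. At every iterate and extrapolated point we then have $\nabla_\varphi\mathcal L=-101(\varphi-\varphi^*)$. So $\|\varphi-\varphi^*\|$ never increases either, and $D_t\le D_0$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

**Normalization.** By Lemma 2, we may take $\eta_0$ so small that the losses $4\eta_0\mathcal L_i$ satisfy (A1). These losses, indexed by $(s,\pi)$, form our family. Step size $1/4$ on them is the same as step size $\eta_0$ on (4).

Let $d=\lfloor\eta_0T/(C_0K)\rfloor$. For large $T$, we have $d_0\le d\le T$ and $C_0P\le\eta_0T\le2C_0P$. Lemma 3 gives (A2), (a) and (c). Lemma 6 gives (A3), and applying it to consecutive blocks of $T$ steps gives (b).

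It remains to prove (d). The common factor $4\eta_0$ plays no role, so we drop it.

**A decoy oracle.** Draw $(s,\pi)$ uniformly, and fix the random seed of an algorithm making $Q$ queries. Let $\mathcal L_i^\circ$ be (4) without the terms containing $B$ and $\chi$. It agrees with $\mathcal L_i$ on the open set $\{q>\frac12\}$. We first run the algorithm on the losses $\mathcal L_i^\circ$.

For a query $(i,\omega)$, at most one index $j$ has $\tau(\theta)$ in the support of $w_j$. The value and all derivatives of $\mathcal L_i^\circ$ at $\omega$ depend on $(s,\pi)$ only through that $\xi_{ij}$. We add $\xi_{ij}$ to the transcript. We say that the query *tests* coordinate $j$, and that $j$ is *found* once a test returns $\xi_{ij}\ne0$.

Given the transcript, the variables $s_j$ and $\pi_j$ of the unfound coordinates are independent. Each such $s_j$ is a uniform sign. Each such $\pi_j$ is uniform over the groups not yet tested for $j$.

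**Few coordinates are found.** If an unfound coordinate has been tested fewer than $N/2$ times, the next test finds it with probability at most $2/N$. At most $2Q/N$ coordinates are tested $N/2$ times or more. The expected number of coordinates found is therefore at most $4Q/N$. By Markov's inequality, more than $d/2$ are found with probability at most $8Q/(Nd)$.

**The well is missed.** Consider $Q+2$ candidate vectors: the vector $\varphi/\rho(\theta)$ of each query, and the vectors $\hat\varphi/\rho(\hat\theta)$ and $\frac{101}{100}\hat\varphi$ of the output. Each candidate $z$ is determined by the transcript preceding it.

Let $I$ be the set of coordinates unfound at that moment, and suppose that $|I|\ge d/2$. If $\|z-s\|\le\frac12\sqrt d$, then $\|z_I-s_I\|^2\le|I|/2$. This forces $z_I\ne0$ and
$$\langle z_I,s_I\rangle\ge\tfrac12\big(\|z_I\|^2+|I|/2\big)\ge\|z_I\|\sqrt{|I|/2}.$$
By Hoeffding's inequality, this has conditional probability at most $e^{-|I|/4}\le e^{-d/8}$.

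Hence, except with probability at most
$$\frac{8Q}{Nd}+(Q+2)\,e^{-d/8},\tag{12}$$
every candidate satisfies $\|z-s\|>\frac12\sqrt d$. On this event, by induction over the queries, the run on the true game coincides with the run on the decoy.

The output then has $q>\frac12$, so Lemma 2(ii) gives $\|F(\hat\omega)\|\ge0.9$, while $F(0)=(-1,0)$. Moreover,
$$\|\hat\omega-\omega^*\|\ge\tfrac{100}{101}\big\|\tfrac{101}{100}\hat\varphi-s\big\|>\tfrac12\|\omega^*\| .$$
If $Q\le\frac1{100}\min\{nd,e^{d/8}\}$, then (12) is at most $1/10$. Averaging over the seed and using $d=\Theta(T)$ proves (d). ∎

### B.2 Proof of Lemma 1 and Theorem 2

Here $\eta=\frac14$ and $F=\nabla\mathcal L$. Write $\Delta(\omega)=\mathcal L(\omega)-\mathcal L(\omega^*)$.

*Proof of Lemma 1.* Let $\tilde F=F(\omega-\gamma F(\omega))$. Then $\|\tilde F-F(\omega)\|\le\frac14\|F(\omega)\|\le\frac13\|\tilde F\|$. By smoothness,
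$$\mathcal L(G(\omega))\le\mathcal L(\omega)-\big(\tfrac16-\tfrac1{32}\big)\|\tilde F\|^2\le\mathcal L(\omega)-2\|G(\omega)-\omega\|^2 .$$
Since $G^{kT}(\omega)\to\omega^*$ for every $\omega$, the point $\omega^*$ is a global minimizer. Hence $\Delta\le D^2/2$. Summing the last display over $T$ steps and applying Cauchy–Schwarz and (A3),
$$\Delta(\omega)\ge\frac2T\|G^T(\omega)-\omega\|^2\ge\frac{D^2}{2T}.$$

For the error bound, let $g=\|F(\omega)\|$ and assume that $4T^2g\le1$. We show that $D\le6Tg$. Put $A=\nabla^2\mathcal L(\omega)$ and $M=I-\eta A+\eta\gamma A^2$, and define $b(v)$ by
$$G(\omega+v)=\omega+Mv+b(v).$$
By (A1), $\|F(\omega+v)-Av\|\le g+\frac12\|v\|^2$. Applying this at $v$ and at $v-\gamma Av$ gives
$$\|b(v)\|\le\tfrac14\Big(g+\tfrac{25}{32}\|v\|^2\Big)+\tfrac1{16}\Big(g+\tfrac12\|v\|^2\Big)\le g+\|v\|^2 .$$

The matrix $M$ is symmetric. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalues of modulus at most $1$. Map a sequence $(v_0,\dots,v_T)$ to the sequence
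$$v_t'=\sum_{0\le k<t}M^{t-1-k}\,\Pi\,b(v_k)-\sum_{t\le k<T}M^{t-1-k}(I-\Pi)\,b(v_k),$$
where negative powers are taken on the range of $I-\Pi$. Every matrix in these sums has norm at most $1$, and $v'_{t+1}=Mv_t'+b(v_t)$ for $t<T$.

If $\|v_k\|\le2Tg$ for all $k$, then $\|v_t'\|\le T(g+4T^2g^2)\le2Tg$ for all $t$. By Brouwer's theorem, the map has a fixed point in this product of balls. At that fixed point, $\omega+v_t=G^t(\omega+v_0)$. Now (A3) gives
$$D-2Tg\le\tfrac12(D+2Tg),$$
that is, $D\le6Tg$. ∎

*Proof of Theorem 2.* Set
$$\mu=\frac1{160T^4R^2},\qquad\alpha=\frac{\mu\epsilon^2}{40T},\qquad Q=\Big\lceil\frac2{\alpha\mu}\ln\frac{10T}{\epsilon^2}\Big\rceil .$$
Run $\omega_{t+1}=\omega_t-\alpha F_{i_t}(\omega_t)$ with independent uniform indices, and write $\Delta_t=\Delta(\omega_t)$.

By Lemma 1, $\|F\|^2\ge\mu\Delta$ wherever $\Delta\le10R^2$. Also
$$\frac1n\sum_i\|F_i(\omega)\|^2\le2\sigma^2+2D^2\le2\sigma^2+4T\Delta .$$
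Let $\nu$ be the first step at which $\Delta_t>10R^2$. On $\{t<\nu\}$, smoothness gives
$$\mathbb E[\Delta_{t+1}\mid\omega_0,\dots,\omega_t]\le(1-\alpha\mu+2T\alpha^2)\Delta_t+\alpha^2\sigma^2\le\Big(1-\frac{\alpha\mu}2\Big)\Delta_t+\alpha^2\sigma^2 .$$

Using $\ln x\le x/e$, we have $Q\alpha^2\le\frac{3\alpha}\mu\ln\frac{10T}{\epsilon^2}\le\frac12$. Hence $\mathbb E\,\Delta_{\min\{Q,\nu\}}\le\Delta_0+\sigma^2/2\le R^2/2$, and so $\Pr(\nu\le Q)\le1/20$.

Iterating the same recursion,
$$\mathbb E\big[\Delta_Q\mathbf 1_{\nu>Q}\big]\le e^{-\alpha\mu Q/2}\Delta_0+\frac{2\alpha\sigma^2}\mu\le\frac{\epsilon^2(\|\omega^*\|^2+\sigma^2)}{20T}.$$
Since $\|\omega_Q-\omega^*\|^2\le2T\Delta_Q$, Markov's inequality bounds the total failure probability by $1/20+1/10$. ∎

### B.3 Proof of Theorem 3

The lower bound on $Q_{\rm game}$ is Theorem 1(d). The bound on $Q_{\min}$ is Theorem 2 with $\sigma=0$, $R=\sqrt T$ and $\epsilon=\frac12$. By (A3), the batch method gives $Q_{\rm game}\le2nT$.

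For the remaining bound, run $2T$ steps of (2) from the origin, replacing each evaluation of $F$ by an average over $b$ fresh independent samples. Let $D_0=\|\omega^*\|$.

By (A1) and (A2), $\|F_i(\omega)\|\le\|\omega-\omega^*\|$. So the $t$-th iterate is always within $2^tD_0$ of $\omega^*$, and the step taken from it differs from the exact step by at most $2^tD_0/\sqrt b$ in root mean square. The map $G$ is $2$-Lipschitz. The final iterate therefore differs from $G^{2T}(0)$ by at most $2T\,4^TD_0/\sqrt b$ in root mean square.

Take $b=256\,T^2\,16^T$. Then this difference is at most $D_0/4$ with probability at least $3/4$. By (A3), $\|G^{2T}(0)-\omega^*\|\le D_0/4$. The output is thus within $D_0/2$ of $\omega^*$ with probability at least $3/4$, after at most $4Tb=e^{O(T)}$ queries. ∎
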